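# Lower Bounds of Uniform Stability for Randomized Black-Box Inner Solvers in High Dimension: The Exponent 2/7

Claude

*Autonomous unpublished manuscript*

## Abstract

When hyperparameters are tuned by differentiating through $K$ gradient steps on a nonconvex training loss, the constants governing uniform stability grow as $\exp(\Theta(K))$. Wang et al. showed that this is tight for that algorithm. We ask how much can be gained by changing the inner solver. We assume bounded derivatives up to third order, and we require only the accuracy $1/K$ that $K$ gradient steps achieve on convex losses. No symmetry, span or continuity condition is placed on the solver. With $p$ model parameters, every such solver has sensitivity $\exp(\Omega(K^{2/7}))$ to a single hyperparameter on some nonconvex loss, provided it is randomized with at most $c_K\log p$ oracle queries or deterministic with at most $c_Kp$. This yields lower bounds on uniform stability and, for large enough $K$ and $p$, on generalization error. Conversely, we construct a solver with the required accuracy that uses $O(K^{5/7}\log K)$ gradients and has stability constants $\exp(O(K^{2/7}\log K))$ in every dimension. Both query budgets in the lower bound have the optimal order in $p$.

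## 1 Introduction

Gradient-based hyperparameter optimization (HO) has two levels. An inner solver trains a model for the current hyperparameter, and an outer loop updates the hyperparameter on validation data. The outer gradient is obtained by unrolled differentiation (UD) or estimated through the implicit function theorem (IFT).

Bao et al. [2] bounded the uniform stability of UD in terms of the Lipschitz constant $L$ and smoothness $\gamma$ of the compound validation loss. For $K$ inner gradient steps, both bounds are exponential in $K$. Wang et al. [1] proved that a quadratic example attains them, so the analysis of this algorithm cannot be improved.

The algorithm itself might still be improved. One could add momentum, inject noise, rescale coordinates, or stop upon finding negative curvature. The example of [1] does not rule out such remedies, because it depends on the explicit form of the inner update.

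This paper determines how far a change of solver can go when the number of queries is independent of the dimension. The answer is $\exp(K^{2/7})$, up to a factor $O(\log K)$ in the exponent. We construct a nonconvex loss containing several copies of one convex problem. An exponentially small perturbation decides which copy the solver sees, and the copies have distant solutions. The main difficulty is that a randomized solver can probe the space between the copies. We show that a small Gaussian polynomial added to the loss conceals this space, even from an exact oracle.

Our contributions are as follows. (1) We prove an $\exp(\Omega(K^{2/7}))$ lower bound for arbitrary solvers that are accurate on convex losses and obey the budgets above, and we derive stability and generalization lower bounds from it. (2) We give a solver that reduces the constants of [1, 2] to $\exp(O(K^{2/7}\log K))$ at the same convex accuracy. (3) We show that the budgets cannot be enlarged beyond factors depending on $K$. Table 1 collects the results.

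## 2 Related work

**Stability for bilevel programming.** The closest work is [1], which builds on [2] and on the single-level analysis of [3]. Chen et al. [4] treat implicit differentiation with strongly convex inner problems. Zhang and Razaviyayn [5] compare gradient descent and proximal point as nonconvex inner solvers and obtain exponential smoothness bounds for both. These results concern specified solvers. To our knowledge, no lower bound for arbitrary solvers was known.

**Stability and convergence.** Chen, Jin and Yu [6] prove a trade-off between stability and convergence on convex losses. Attia and Koren [7] show that Nesterov's method can be exponentially unstable. Ahn et al. [8] prove limits on reproducibility in convex optimization. Our trade-off links two classes: accuracy on convex losses forces sensitivity on nonconvex ones.

**Oracle complexity.** Our convex problem is a smoothed version of the cubic chain of Arjevani, Shamir and Shiff [9], where $2/7$ appears as the exponent of second-order oracle complexity. Hiding directions by random rotation is standard [10]. The overlap induction in Lemma 4.2 adapts the likelihood-ratio idea that Simchowitz, El Alaoui and Recht [11] used for spiked matrices. Our solver uses Monteiro–Svaiter acceleration [12] with the momentum damping of Carmon et al. [13]. What we add is an implementation with controlled derivatives on nonconvex losses. The curvature test in Proposition 5.8 is the power method with a random start [14].

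## 3 Problem formulation

### 3.1 Elementary notations and definitions

Norms are Euclidean or multilinear operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $P_E$ for the orthogonal projection onto $E$. An *isometry* is a matrix with orthonormal columns. Unless stated otherwise, $c,C>0$ are absolute constants. We fix a smooth nondecreasing function $\zeta$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

A $C^3$ function $f:\mathbb R^p\to\mathbb R$ is *regular* if $\|\nabla^kf\|\le1$ for $k=1,2,3$.

An HO problem has losses $\ell^{\rm tr}(\lambda,\theta;z)$ and $\ell^{\rm val}(\lambda,\theta;z)$, with $\lambda\in\mathbb R^d$ and $\theta\in\mathbb R^p$. It is *regular* if $\nabla_\theta\ell^{\rm tr}$ and $\ell^{\rm val}$ are $C^2$ in $(\lambda,\theta)$ and are bounded by $1$ together with their first two derivatives. This is a normalized, global version of the differentiability conditions in [1, Assumption B.1].

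### 3.2 HO with a black-box inner solver

**Definition 3.1** (Solver). A *$Q$-query solver* $\mathcal S$, with $Q\ge1$, is a measurable, possibly randomized algorithm that makes $Q$ adaptive queries and outputs $\mathcal S(f)\in\mathbb R^p$. A query $(\theta,v)$ returns $f(\theta)$, $\nabla f(\theta)$ and $\nabla^2f(\theta)v$ exactly.

**Definition 3.2** ($K$-accurate). A solver is *$K$-accurate* if $\mathbb Ef(\mathcal S(f))-\min f\le1/K$ for every regular convex $f$ with a minimizer in the unit ball.

For example, $K$ gradient steps from $0$ with a step size in $[1/2,1]$ form a $K$-accurate solver.

Let $\hat\theta(\lambda)$ be the output of $\mathcal S$ on the empirical training loss at $\lambda$. The *compound loss* is $\mathcal L(\lambda;z)=\ell^{\rm val}(\lambda,\hat\theta(\lambda);z)$. Given validation examples $z_1,\dots,z_m$ and step sizes $\alpha_t>0$, the outer loop draws independent uniform indices $i_t$ and sets

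$$\lambda_t=\lambda_{t-1}-\alpha_t\big(\nabla_\lambda\ell^{\rm val}+\widehat M_t\nabla_\theta\ell^{\rm val}\big)\big(\lambda_{t-1},\hat\theta(\lambda_{t-1});z_{i_t}\big).$$

Here $\widehat M_t$ estimates the inner Jacobian, and UD uses the exact one. The algorithm returns $\lambda_T$ and $\hat\theta(\lambda_T)$, computed with a fresh seed. In our lower bounds $\ell^{\rm tr}$ does not depend on $z$, so they also cover minibatch solvers.

### 3.3 Generalization and stability of HO

The generalization error $\epsilon_{\rm gen}$ is the expected test risk minus the expected empirical validation risk of the output. The uniform stability is

$$\epsilon_{\rm stab}=\sup\big|\mathbb E[\mathcal L(\lambda_T;z)-\mathcal L(\tilde\lambda_T;z)]\big|,$$

with the supremum over $z$, training sets, and pairs of validation sets differing in one example. One has $\epsilon_{\rm gen}\le\epsilon_{\rm stab}$ [2, Theorem 1]. On regular problems, $\epsilon_{\rm stab}\le2\min\{1,T/m\}$, because the two runs agree unless the differing example is drawn.

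Let $L$ and $\gamma$ be the least Lipschitz and smoothness constants of $\mathcal L(\cdot;z)$ valid for all $z$ and all seeds. The *sensitivity* of the solver, with a shared seed, is

$$L^{\hat\theta}=\sup_{\lambda\ne\lambda'}\frac{\mathbb E\|\hat\theta(\lambda)-\hat\theta(\lambda')\|}{\|\lambda-\lambda'\|}.$$

**Theorem 3.3** (Recursion upper bound, [2] and [1, Theorem 3.2]). *For UD, the distance $\delta_t=\|\lambda_t-\tilde\lambda_t\|$ satisfies $\mathbb E\delta_t\le(1+\alpha_t\gamma)\mathbb E\delta_{t-1}+2\alpha_tL/m$.*

## 4 Amplification properties of inner solvers

### 4.1 Amplification by a general solver

The expansion properties of [1] describe individual update rules. A black-box solver has no prescribed updates, so we use a property of its output.

**Definition 4.1** ($(\delta,r)$-amplifying). A solver is *$(\delta,r)$-amplifying* if there are random functions $F_1,\dots,F_r,\psi_1,\dots,\psi_r$ on $\mathbb R^p$, independent of its seed, such that:

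1. each $2F_i$ is regular, and $\|\nabla^k(F_i-F_j)\|\le\delta$ for $k=1,2$;
2. the $\psi_i$ are smooth, take values in $[0,1]$, have disjoint supports, and have first two derivatives bounded by a fixed absolute constant $C_0$;
3. $\mathbb P[\psi_i(\mathcal S(F_i))=1]\ge0.9$ for each $i$.

Thus nearly identical losses lead to outputs that smooth validation losses can tell apart.

### 4.2 Concealing directions from a randomized solver

The *Gaussian polynomial of degree $D$* is $G(\theta)=\sum_{k=0}^D\langle G_k,\theta^{\otimes k}\rangle/\sqrt{k!}$, where the tensors $G_k$ have independent standard normal entries.

**Lemma 4.2** (Concealment, proof in Appendix B.1). *Let $\Delta(a,w)$ be a polynomial of degree at most $D$ on $\mathbb R^n\times\mathbb R^{n'}$ whose monomials all have degree at least two in $w$. There is $c_{\Delta,D}>0$ such that the following holds for $1\le Q\le c_{\Delta,D}\log p$.*

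*Fix an isometry $V\in\mathbb R^{p\times n}$. Let $W\in\mathbb R^{p\times n'}$ be a uniformly random isometry with $V^\top W=0$, independent of $G$. Let $\theta^0$ and $\theta^1$ be the outputs of a $Q$-query solver on $G$ and on $G+\sqrt p\,\Delta(V^\top\cdot,W^\top\cdot)$, respectively. Then for every Borel set $\mathcal B$,*

$$\mathbb P\big[\theta^1\in\mathcal B,\ \|W^\top\theta^1\|\le p^{-3/8}\|\theta^1\|\big]\ge\mathbb P[\theta^0\in\mathcal B]-0.01 .$$

## 5 Lower bounds on uniform stability in HO

We first derive the consequences of amplification. We then construct an example that forces it, and finally examine tightness.

### 5.1 Stability lower bound given amplification

**Theorem 5.1** (Stability lower bound, proof in Appendix B.2). *Suppose $\mathcal S$ is $(\Gamma^{-3},2)$-amplifying, where $\Gamma$ exceeds an absolute constant. For any $m,T$ and step sizes, there is a regular problem with $d=1$ on which $L^{\hat\theta},L,\gamma\ge\Gamma$ and, for every choice of the estimates $\widehat M_t$,*

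$$\epsilon_{\rm stab}\ge c\min\Big\{1,\ \frac1m\sum_{t=1}^T\min\{1,\Gamma\alpha_t\}\Big\}.$$

The problem is fixed before the solver draws its seed.

### 5.2 Generalization lower bound given amplification

As noted in [1], instability alone does not imply overfitting. Amplification with large $r$ does.

**Theorem 5.2** (Generalization lower bound, proof in Appendix B.3). *Let $\alpha=\min\{1,\alpha_1,\dots,\alpha_T\}$. Suppose $\mathcal S$ is $(\Gamma^{-3},4^m)$-amplifying with $\Gamma\ge\max\{C,m/\alpha\}$. Suppose also that $\widehat M_t=0$ wherever $\ell^{\rm tr}$ is locally independent of $\lambda$, as holds for UD and IFT. Then some regular problem with $d=2m$ and some validation distribution have $\epsilon_{\rm gen}\ge c\min\{1,T/m\}$.*

By Section 3.3, this is the largest possible order.

### 5.3 An example with several convex leaves

Fix a smooth, even, convex $\phi$ that vanishes on $[-1/4,1/4]$, with $\phi''$ compactly supported and positive on $[1/2,3/2]$. Write $x=(x',x'')\in\mathbb R\times\mathbb R^r$ and $u(t)=(1,t)/\sqrt{1+\|t\|^2}$ for $t\in\mathbb R^r$. For $k\in\{1,2\}$ and $(x,y)\ne0$, define

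$$\tau=\zeta\Big(\frac{x'^2+y'^2}{\|x\|^2+\|y\|^2}\Big)\frac{x'x''+y'y''/k}{x'^2+y'^2},\qquad \mathsf d_k(x,y)=\langle x,u(\tau)\rangle-\langle y,u(k\tau)\rangle .$$

We set $\tau=0$ when $x'=y'=0$, and $\mathsf d_k(0,0)=0$.

**Example 5.3.** Let $J\ge1$ be an integer, $n=3J$, $h=n^{-3/2}/2$, $s_j=2^{\min\{j,J\}-J}$ and $k_j=s_{j+1}/s_j$. Let $\kappa$ be a small absolute constant. For $x=(x_0,\dots,x_{n-1})\in(\mathbb R^{1+r})^n$ and $a\in\mathbb R^n$, with $x_n=0$ and $a_n=0$, put

$$g(x)=\kappa h^3\sum_{j<n}\phi\Big(\frac{\mathsf d_{k_j}(x_j,x_{j+1})}h\Big),\qquad f(a)=\kappa h^3\sum_{j<n}\phi\Big(\frac{a_j-a_{j+1}}h\Big)-\kappa h^2\phi'(1)a_0 .$$

For the standard basis $e_1,\dots,e_r$ of $\mathbb R^r$, define the isometries $U_ia=(a_ju(s_je_i))_{j<n}$. Set $\beta_i=\kappa h^2\phi'(1)U_i(1,0,\dots,0)$ and $g_i=g-\langle\beta_i,\cdot\rangle$.

We call the ranges of the $U_i$ *leaves*. Two leaves form an angle of order $2^{-J}$ in block $0$. Their slopes double from block to block until the angle is of constant size.

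**Proposition 5.4** (Properties of the example, proof in Appendix B.4). *The following hold with constants independent of $J$ and $r$.*

1. *$g$ is smooth and vanishes near $0$. Moreover, $\|\nabla^kg_i\|\le1/20$ for $k=1,2,3$, and $\|\beta_i-\beta_j\|\le2^{-J}$.*
2. *$g_i(U_ia)=f(a)$ and $\nabla g_i(U_ia)=U_i\nabla f(a)$.*
3. *$f$ is convex and has a minimizer of norm at most $1/2$. There are a linear map $\Phi$ with $\|\Phi\|\le11$ and a number $\epsilon_J=cJ^{-7/2}\le1$ such that $f(a)\le\min f+\epsilon_J$ implies $\Phi U_ia\in[1/2,3]\,u(e_i)$.*

### 5.4 Lower bounds for arbitrary solvers

**Theorem 5.5** (Accurate solvers amplify, proof in Appendix B.5). *There are absolute constants $c_0,K_0>0$ with the following property. Let $K\ge K_0$, $r\ge2$ and $\Gamma_-=\exp(c_0K^{2/7})$. A $K$-accurate $Q$-query solver on $\mathbb R^p$ is $(\Gamma_-^{-3},r)$-amplifying in each of these cases:*

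- *it is deterministic and $Q\le p\,e^{-K^{2/7}}/r$;*
- *it is randomized and $Q\le c_{K,r}\log p$, where $c_{K,r}>0$ depends only on $K$ and $r$.*

Theorems 5.1 and 5.2 therefore apply with $\Gamma=\Gamma_-$. For instance, take $T=m$, $\alpha_t=1/t$ and $K\ge C\log^{7/2}(2m)$. For any fixed query budget and sufficiently large $p$, UD and IFT then have worst-case generalization error $\Omega(1)$ with every $K$-accurate solver.

### 5.5 Tightness of the lower bounds

Algorithm 1 uses a subroutine $\mathrm{Lin}(y,\sigma)$, constructed in Appendix B.6. On convex losses it approximates $-(\nabla^2f(y)+\sigma I)^{-1}\nabla f(y)$. Its derivatives are polynomially bounded even when the Hessian is indefinite.

---

**Algorithm 1** Smooth damped acceleration

1. Set $x=v=0$, $A=1$ and $R=\lceil100(2K)^{2/7}\rceil$.
2. Repeat $R$ times:
   - $\sigma=A^{-3/7}$, $\ a=A^{5/7}$, $\ y=(Ax+av)/(A+a)$
   - $s_0=\mathrm{Lin}(y,\sigma)$, $\ \sigma'=(\sigma^2+4\|s_0\|^2)^{1/2}$, $\ s=\mathrm{Lin}(y,\sigma')$, $\ \omega=\sigma/\sigma'$
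   - $x\leftarrow\big[(1-\omega)Ax+\omega(A+a)(y+s)\big]/(A+\omega a)$
   - $v\leftarrow v-\omega a\nabla f(y+s)$, $\ A\leftarrow A+\omega a$
3. Return $x$.

---

**Theorem 5.6** (Upper bound, proof in Appendix B.6). *For $K\ge2$, Algorithm 1 is $K$-accurate and uses $O(K^{5/7}\log K)$ gradients. On every regular problem it has $L^{\hat\theta},L^2,\gamma\le\Gamma_+:=\exp(CK^{2/7}\log K)$, and UD through it satisfies*

$$\epsilon_{\rm stab}\le\frac2m\Big(\prod_{t=1}^T(1+\Gamma_+\alpha_t)-1\Big).$$

Call a family of solvers, one for each $p$, *dimension-free* if $Q$ does not depend on $p$. Theorems 5.1, 5.5 and 5.6 together give the following.

**Corollary 5.7** (Optimal exponent). *Let $K\ge K_0$. Among dimension-free $K$-accurate families, the smallest worst-case value of each of $L^{\hat\theta}$, $L$ and $\gamma$ over regular problems lies in $[\Gamma_-,\Gamma_+]$. If $\Gamma_+\sum_t\alpha_t\le1$, the smallest worst-case uniform stability of UD lies between $c\Gamma_-\sum_t\alpha_t/m$ and $4\Gamma_+\sum_t\alpha_t/m$.*

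The dependence of both budgets on $p$ is also optimal.

**Proposition 5.8** (Necessity of the budgets, proof in Appendix B.7). *There is a randomized $K$-accurate solver with $O(K^2(K+\log p))$ queries, and a deterministic one with $Kp$ queries, each having $L^{\hat\theta}\le CK^4$ on every regular problem.*

## 6 Conclusion and discussion

At the same convex accuracy, changing the inner solver lowers the constants of [1] from $\exp(\Theta(K))$ to $\exp(O(K^{2/7}\log K))$. No dimension-free solver, randomized or not, improves the exponent $2/7$.

**Limitations.** The lower bounds require very large dimension, and Proposition 5.8 shows that a restriction of this kind is unavoidable. A factor $\log K$ remains between the two exponents. The stability bounds are compared only for small total outer step size; we do not prove that instability compounds over outer steps for every solver. Finally, the solvers in Section 5.5 serve to show tightness, and we claim no convergence guarantee for them on nonconvex losses.

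# A Overview of main results

Table 1: Worst-case sensitivity $L^{\hat\theta}$. The last four rows concern $K$-accurate solvers on regular problems.

| Inner solver | Queries | Sensitivity | Source |
|---|---|---|---|
| Gradient descent | $K$ | $\exp(\Theta(K))$ | [1, 2] |
| Any randomized solver | at most $c_{K,2}\log p$ | $\exp(\Omega(K^{2/7}))$ | Theorems 5.1, 5.5 |
| Any deterministic solver | at most $pe^{-K^{2/7}}/2$ | $\exp(\Omega(K^{2/7}))$ | Theorems 5.1, 5.5 |
| Algorithm 1 | $O(K^{5/7}\log K)$ | $\exp(O(K^{2/7}\log K))$ | Theorem 5.6 |
| Curvature test | $O(K^2(K+\log p))$ randomized, $Kp$ deterministic | $O(K^4)$ | Proposition 5.8 |

# B Proofs of main theoretical results

## B.1 Proof of Lemma 4.2

Constants in this proof depend on $\Delta$ and $D$. By decreasing $c_{\Delta,D}$ we may take $p$ as large as needed. It suffices to treat a fixed seed.

**What a subspace reveals.** Give the polynomials of degree at most $D$ the inner product in which the monomials $\theta^\alpha/\sqrt{\alpha!}$ are orthonormal. This inner product is invariant under orthogonal changes of coordinates, and $G$ is a standard Gaussian vector for it. A product of $k$ linear forms has norm at most $\sqrt{k!}$ times the product of their norms.

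For a subspace $E$, put

$$(\Pi_EY)(\theta)=Y(P_E\theta)+\langle\nabla Y(P_E\theta),P_{E^\perp}\theta\rangle .$$

In coordinates adapted to $E$, this keeps the monomials of degree at most one in the $E^\perp$ variables. Hence $\Pi_E$ is an orthogonal projection whose range increases with $E$. The polynomial $\Pi_EY$ determines the answer to every query in $E\times E$.

Write $\Delta_W=\Delta(V^\top\cdot,W^\top\cdot)$, and let $w_j$ be the columns of $W$. If $E$ contains the range of $V$, then

$$\Pi_E\Delta_W=q_0+\sum_{j=1}^{n'}q_j\,\langle P_{E^\perp}w_j,\cdot\rangle .$$

Here $q_0$ and the $q_j$ are $\Delta$ and its partial derivatives in $w$, evaluated at $(V^\top\theta,W^\top P_E\theta)$. They depend only on $P_E\theta$. If $\|P_EW\|\le\eta\le1$, then $\|q_0\|\le C\eta^2$ and $\|q_j\|\le C\eta$. The inner product factorizes over $E$ and $E^\perp$. Thus, if $\|P_EW'\|\le\eta$ as well,

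$$|\langle\Pi_E\Delta_W,\Pi_E\Delta_{W'}\rangle|\le C\eta^2\big(\|W^\top W'\|+\eta^2\big).\tag{1}$$

**Likelihood ratios.** List the query points, query directions and output in order, giving $q=2Q+1$ vectors. Let $E_k$ be spanned by the columns of $V$ and the first $k$ vectors. If $Y$ is the input polynomial, vector $k+1$ is determined by the history $(\Pi_{E_0}Y,\dots,\Pi_{E_k}Y)$.

Suppose $Y=G+\mu$ for a fixed polynomial $\mu$. Given the history, the increment $(\Pi_{E_{k+1}}-\Pi_{E_k})Y$ is a standard Gaussian on the range of that projection, shifted by the projection of $\mu$. Relative to the case $\mu=0$, the history therefore has density

$$Z_k(\mu)=\exp\big(\langle\Pi_{E_k}\mu,Y\rangle-\tfrac12\|\Pi_{E_k}\mu\|^2\big).$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(W,Y)$ for $Y=G$ and $Y=G+\mu_W$, where $\mu_W=\sqrt p\,\Delta_W$. For fixed $\mu,\mu'$,

$$\mathbb E_0Z_k(\mu)=1,\qquad Z_k(\mu)Z_k(\mu')=Z_k(\mu+\mu')\exp\langle\Pi_{E_k}\mu,\Pi_{E_k}\mu'\rangle.\tag{2}$$

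**The overlap grows at most geometrically.** Let $X_k=p\|P_{E_k}W\|_F^2$, so $X_0=0$. By (1), $\|\Pi_{E_k}\mu_W\|^2\le CX_k$.

Under $\mathbb P_0$, the new unit direction of $E_{k+1}$, if there is one, is independent of $W$. The standard tail bound for a coordinate of a random unit vector gives $\mathbb P_0[X_{k+1}-X_k>s]\le2n'e^{-s/(4n')}$. This event is determined by $W$ and the history up to $k$. Cauchy–Schwarz and (2) now give, for $\Lambda>1$,

$$\mathbb P_1[X_k\le\Lambda^k,\ X_{k+1}>\Lambda^{k+1}]\le\sqrt{2n'}\exp\Big(C\Lambda^k-\frac{(\Lambda-1)\Lambda^k}{8n'}\Big).$$

Choose $\Lambda$ so that these bounds sum over $k\ge0$ to at most $10^{-5}$. Then choose $c_{\Delta,D}$ so that $\Lambda^q\le p^{1/4}$. It follows that $\mathbb P_1[X_q\le p^{1/4}]\ge1-10^{-5}$.

**Second moment.** Let $\bar Z(Y)=\mathbb E_W[Z_q(\mu_W)\mathbf 1\{X_q\le p^{1/4}\}]$, so that $\mathbb E_0\bar Z\ge1-10^{-5}$. For an independent copy $W'$ of $W$, (1) and (2) give

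$$\mathbb E_0\bar Z^2\le\mathbb E\exp\big(Cp^{1/4}\|W^\top W'\|+Cp^{-1/2}\big).$$

The right side tends to $1$ as $p\to\infty$, since the entries of $W^\top W'$ are sub-Gaussian at scale $p^{-1/2}$. Hence $\mathbb E_0(\bar Z-1)^2\le10^{-4}$ for large $p$. Writing $\theta$ for the output,

$$\mathbb P_1[\theta\in\mathcal B,\ X_q\le p^{1/4}]=\mathbb E_0[\bar Z\,\mathbf 1\{\theta\in\mathcal B\}]\ge\mathbb P_0[\theta\in\mathcal B]-0.01 .$$

Finally, $\theta\in E_q$, so $X_q\le p^{1/4}$ implies $\|W^\top\theta\|\le p^{-3/8}\|\theta\|$. ∎

## B.2 Proof of Theorem 5.1

Fix a smooth nondecreasing $\chi$ with $\chi(s)=s$ on $[-1,1]$ and $\chi'$ compactly supported. Let $b>0$ be a small absolute constant.

By Definition 4.1, $\mathbb E[\psi_2(\mathcal S(F_2))-\psi_2(\mathcal S(F_1))]\ge0.8$. Fix a realization of the functions for which this holds in expectation over the seed alone. Put $\rho=b/(2\Gamma)$ and

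$$\ell^{\rm tr}=F_1+\zeta(\lambda/\rho)(F_2-F_1).$$

The gradient $\nabla_\theta\ell^{\rm tr}$ and its first two derivatives in $\theta$ have norm at most $1/2$. Its derivatives involving $\lambda$, up to second order, contribute at most $C\Gamma^{-3}/\rho^2\le1/2$.

Let $s(\lambda)=\mathbb E\psi_2(\hat\theta(\lambda))$. Then $s(\rho)-s(0)\ge0.8$, and $s$ is constant on $[\rho,\infty)$. Choose $\lambda_0\in[0,\rho]$ that minimizes $s(\lambda)-0.4\lambda/\rho$ on this interval up to $\varepsilon>0$. We claim that

$$s(\lambda_0+x)-s(\lambda_0)\ge0.4\min\{1,x/\rho\}-\varepsilon\qquad(x\ge0).\tag{3}$$

For $\lambda_0+x\le\rho$, this follows from the choice of $\lambda_0$. For larger $x$, it follows from $s(\lambda_0)\le s(0)+0.4+\varepsilon$. By translating the problem, we may assume the outer loop starts at $\lambda_0$.

Use three validation examples $z=0,1,2$, with respective losses $0$, $-b\chi(\lambda-\lambda_0)$ and $b\psi_2(\theta)$. The problem is regular. Comparing the two ends of the interval gives $L^{\hat\theta}\ge0.8/(C_0\rho)\ge\Gamma$ and $L\ge0.8b/\rho\ge\Gamma$. A $\gamma$-smooth function on $\mathbb R$ bounded by $1$ has squared derivative at most $4\gamma$, so $\gamma\ge L^2/4\ge\Gamma$.

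Compare the all-zero validation set with the set in which one entry is replaced by $1$. Both have $\nabla_\theta\ell^{\rm val}=0$, so $\widehat M_t$ plays no role. The first run stays at $\lambda_0$. The second moves right by at least $\min\{1,b\sum_t\alpha_tB_t\}$, where the $B_t$ are independent Bernoulli$(1/m)$ variables.

Let $a_t=\min\{1,\Gamma\alpha_t\}$. Evaluating at $z=2$ and using (3),

$$\frac{\epsilon_{\rm stab}+b\varepsilon}{0.4b}\ge\mathbb E\min\Big\{1,\sum_ta_tB_t\Big\}\ge1-\prod_t\Big(1-\frac{a_t}m\Big)\ge\frac12\min\Big\{1,\sum_t\frac{a_t}m\Big\}.$$

Taking $\varepsilon$ small enough finishes the proof. ∎

## B.3 Proof of Theorem 5.2

Index the $4^m$ pairs of functions by subsets $I\subseteq[2m]$. Let $z$ be uniform on $[2m]$, $\lambda_0=0$ and $\rho=b\alpha$. With $b$ and $\chi$ as above, define

$$\pi_I(\lambda)=\prod_{j\in I}\zeta(\lambda_j/\rho)\prod_{j\notin I}\big(1-\zeta(\lambda_j/\rho)\big),$$

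$$\ell^{\rm tr}=\sum_I\pi_I(\lambda)F_I(\theta),\qquad \ell^{\rm val}=-b\chi(\lambda_z)-b\sum_{I\ni z}\psi_I(\theta).$$

The $\pi_I$ sum to $1$, and $\sum_I\|\nabla^k\pi_I\|\le(Cm/\rho)^k$ for $k=1,2$. Derivatives of $\nabla_\theta\ell^{\rm tr}$ involving $\lambda$ therefore contribute at most $C\Gamma^{-3}(m/\rho)^2\le1/2$. Since the $\psi_I$ have disjoint supports, the problem is regular.

By induction, coordinate $j$ of $\lambda_t$ is $0$ until the value $j$ is drawn, and at least $\rho$ afterwards. Indeed, at such points $\ell^{\rm tr}$ is locally independent of $\lambda$, so only the direct gradient acts. The final training loss is therefore $F_{I^*}$, where $I^*$ is the set of drawn values. This set is independent of the random functions and the final seed.

The $\chi$ term contributes nonnegatively to $\epsilon_{\rm gen}$, because $\chi(\lambda_{T,j})$ is nonnegative and vanishes unless $j$ occurs in the validation set.

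For the other term, let $H(z)=\sum_{I\ni z}\psi_I(\hat\theta(\lambda_T))\in[0,1]$, and let $\bar H$ be its mean over $[2m]$. The contribution is $\frac bm\sum_i\mathbb E[H(z_i)-\bar H]$.

- If index $i$ is never drawn, $z_i$ is independent of $H$, and the conditional expectation is zero.
- Given the data and the drawn indices, with probability at least $0.9$ we have $H=\mathbf 1_{I^*}$ and hence $\bar H\le1/2$. A drawn index thus contributes at least $0.9/2-0.1=0.35$.

Each index is drawn with probability at least $\frac12\min\{1,T/m\}$. The bound holds on average over the random functions, and hence for one realization. ∎

## B.4 Proof of Proposition 5.4

**Part 1.** The function $\mathsf d_k$ is positively homogeneous of degree one and smooth away from $0$, with $|\mathsf d_k(x,y)|\le\|x\|+\|y\|$. Hence $\phi\circ\mathsf d_k$ vanishes near $0$, is smooth, and has bounded derivatives of orders one to three.

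Evaluating such a derivative involves at most eight vectors of $\mathbb R^r$, and the formulas commute with isometric embeddings of $\mathbb R^r$. The bounds for $r=8$ therefore hold for every $r$.

The $k$-th derivative of each summand of $g$ has norm at most $C\kappa h^{3-k}$. For $k=1$, use $nh^2\le1$. For $k=2,3$, use Cauchy–Schwarz and the fact that each block occurs in at most two summands. In all cases $\|\nabla^kg\|\le C\kappa$. Also $\|\beta_i\|\le C\kappa$ and $\|\beta_i-\beta_j\|\le C\kappa2^{-J}$. Take $\kappa$ small.

**Part 2.** Let $x=au(t)$ and $y=a'u(kt)$, with $\|kt\|\le1$ and $(a,a')\ne0$. The argument of $\zeta$ is at least $1/2$, so $\tau=t$ and $\mathsf d_k=a-a'$. Since $u$ has unit norm, its derivatives are orthogonal to it, and the terms containing $\nabla\tau$ vanish. Thus $\nabla\mathsf d_k=(u(t),-u(kt))$. When $(a,a')=0$, the summand and its gradient vanish. Summing with $t=s_je_i$ proves the claim.

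**Part 3.** Let $\varphi(s)=\phi(s)-\phi(1)-\phi'(1)(s-1)\ge0$. Since $a_0=\sum_j(a_j-a_{j+1})$,

$$f(a)-\min f=\kappa h^3\sum_{j<n}\varphi\big((a_j-a_{j+1})/h\big).$$

A minimizer is $a_j=(n-j)h$, with norm at most $n^{3/2}h=1/2$.

For $J\le j<2J$, Jensen's inequality bounds the sum from below by $J\varphi\big(a_j/((n-j)h)\big)$. Take $\epsilon_J=\frac12\kappa h^3J\min\{\varphi(1/2),\varphi(3/2)\}$. Then $f(a)\le\min f+\epsilon_J$ forces $a_j/((n-j)h)\in[1/2,3/2]$, and so $a_j\in[Jh/2,3Jh]$. The map $\Phi x=(J^2h)^{-1}\sum_{J\le j<2J}x_j$ has norm $2\cdot3^{3/2}<11$ and has the required property. ∎

## B.5 Proof of Theorem 5.5

**Reduction to a ball.** Let $\mathbb B$ be the ball of radius $7$. Call $F$ *admissible* if it and its first three derivatives are bounded by $1$ on $\mathbb B$. Let $\varrho(\theta)=\sqrt{1+\|\theta\|^2}-4$, and fix a smooth convex $\varsigma$ with $\varsigma(s)=\max\{s,0\}$ for $|s|\ge1$. Define

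$$\overline F=\kappa'\big[\varrho+\varsigma(F-\varrho)\big]\ \text{ on }\mathbb B,\qquad \overline F=\kappa'\varrho\ \text{ elsewhere}.$$

The two formulas agree for $6\le\|\theta\|\le7$, and $2\overline F$ is regular for a small absolute $\kappa'$. On admissible functions, $F\mapsto\overline F$ is $C$-Lipschitz in the $C^2$ norm. One query to $F$ answers a query to $\overline F$.

We have $\overline F\ge\kappa'\max\{F,\varrho\}$ on $\mathbb B$, and $\overline F=\kappa'F$ on the unit ball. Suppose $F$ is convex on $\mathbb B$ with a minimizer in the unit ball. Then $\overline F$ is convex with the same minimizer, since $y+\varsigma(x-y)$ is convex and nondecreasing in both variables.

Take $J=\lfloor cK^{2/7}\rfloor$, with $c\le1/2$ so small that $20/(\kappa'K)\le\epsilon_J/2$. For such $F$, Markov's inequality gives

$$\mathbb P\Big[\mathcal S(\overline F)\in\mathbb B,\ F(\mathcal S(\overline F))\le\min_{\mathbb B}F+\epsilon_J/2\Big]\ge0.95.\tag{4}$$

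**The functions $\psi_i$.** Let $O:\mathbb R^{n(1+r)}\to\mathbb R^p$ be a uniformly random isometry. The segments $[1/2,3]u(e_i)$ are at mutual distance at least $1/2$. Choose bumps equal to $1$ within distance $1/20$ of the $i$-th segment and to $0$ beyond distance $1/5$. Each can be written as one fixed smooth function of $\langle y,u(e_i)\rangle$ and $\|y\|^2$, so its derivative bounds are absolute. Let $\psi_i$ be the $i$-th bump composed with $\Phi O^\top$.

Fix $i$. Let $U_i^\perp$ be an isometry onto the orthogonal complement of leaf $i$, and put $V=OU_i$ and $W=OU_i^\perp$. Given $V$, the isometry $W$ is uniform subject to $V^\top W=0$. By Proposition 5.4,

$$f(V^\top\theta)\le\min f+\epsilon_J\ \text{ and }\ \|W^\top\theta\|\le1/220\quad\Longrightarrow\quad\psi_i(\theta)=1.\tag{5}$$

In both cases below, the $F_i$ will be pairwise $C2^{-J}$-close in the $C^2$ norm. This is at most $\Gamma_-^{-3}$ for suitable $c_0$ and $K_0$.

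**Deterministic solvers.** Run $\mathcal S$ on $\overline{f\circ V^\top}$. Let $E$ be spanned by the columns of $V$, the query points, the query directions and the output. This subspace depends only on $V$, so

$$\mathbb E\|P_EW\|_F^2\le\frac{(2Q+1)nr}{p-n}.$$

By the budget and Markov's inequality, $\|P_EW\|\le2^{-J}$ with probability at least $0.9$.

On this event, let $W'$ be the isometry in the polar decomposition of $P_{E^\perp}W$, and set $O_i=VU_i^\top+W'(U_i^\perp)^\top$. Then $\|O_i-O\|\le2^{1-J}$. Off the event, set $O_i=O$. Define $F_i=\overline{g_i\circ O_i^\top}$. These functions are pairwise $C2^{-J}$-close by Proposition 5.4(1).

On the event, Proposition 5.4(2) shows that $g_i\circ O_i^\top$ and $f\circ V^\top$ have the same values and gradients throughout $E$. Their Hessian-vector products along $E$ agree as well. The solver thus receives the same answers on $F_i$ and returns the same point. Now (4) and (5) give $\psi_i(\mathcal S(F_i))=1$.

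**Randomized solvers: a polynomial with the same leaves.** Put $\mu=\epsilon_J/100$. We first find a polynomial $\tilde g$ within $\mu/8$ of $g$ in the $C^3$ norm on the ball of radius $7$, whose gradient on each leaf is tangent to that leaf.

Take polynomials $\mathsf p$ converging to $g$, with derivatives up to order four, uniformly on compact sets. Since $g$ vanishes near $0$, we may subtract their second-order Taylor polynomials at $0$. The leaves are linearly independent subspaces. Hence there are linear maps $\pi_i$ onto leaf $i$ that fix this leaf and annihilate the others. Let $N_i=I-U_iU_i^\top$ and

$$\mathsf c_i(x)=\langle N_ix,\nabla\mathsf p(\pi_ix)\rangle .$$

On leaf $i$ we have $\nabla\mathsf c_i=N_i\nabla\mathsf p$. On the other leaves $\nabla\mathsf c_i=0$, because $\nabla\mathsf p(0)=0$ and $\nabla^2\mathsf p(0)=0$. Thus $\tilde g=\mathsf p-\sum_i\mathsf c_i$ has tangent gradients on all leaves. With $g$ in place of $\mathsf p$, each $\mathsf c_i$ is identically zero. Therefore $\mathsf c_i\to0$ in $C^3$ on compact sets, and a late enough $\mathsf p$ works.

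**Randomized solvers: concealment.** Let $G$ be a Gaussian polynomial of degree $D=\deg\tilde g$, independent of $O$. By a standard net argument, with probability at least $0.99$ all its tensors have operator norm at most $C_D\sqrt p$. Call this event $\mathcal G$. Choose $\nu>0$, independent of $p$, so that on $\mathcal G$ the function $\nu G/\sqrt p$ has $C^3(\mathbb B)$ norm at most $\mu/8$.

With $\tilde g_i=\tilde g-\langle\beta_i,\cdot\rangle$, define

$$F_i^0(\theta)=\tilde g_i(U_iV^\top\theta)+\tfrac\mu2\|\theta\|^2+\tfrac\nu{\sqrt p}G(\theta),\qquad F_i^1(\theta)=\tilde g_i(O^\top\theta)+\tfrac\mu2\|\theta\|^2+\tfrac\nu{\sqrt p}G(\theta).$$

Both are admissible on $\mathcal G$. Set $F_i=\overline{F_i^1}$ on $\mathcal G$, and $F_i=0$ otherwise. The $F_i^1$ differ only through the $\beta_i$, so the $F_i$ are pairwise $C2^{-J}$-close.

On $\mathcal G$, the function $F_i^0$ is within $\mu/4$ in $C^3(\mathbb B)$ of $f\circ V^\top+\frac\mu2\|\cdot\|^2$. The latter is $\mu$-strongly convex, with a minimizer of norm at most $1/2$. So $F_i^0$ is $(3\mu/4)$-strongly convex on $\mathbb B$, with a minimizer of norm at most $1/2+1/3$. Its $(\epsilon_J/2)$-minimizers lie in

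$$\mathcal B=\{\theta\in\mathbb B:\ f(V^\top\theta)\le\min f+\epsilon_J\}.$$

By (4), with probability at least $0.94$, the event $\mathcal G$ holds and $\mathcal S(\overline{F_i^0})\in\mathcal B$.

We have $F_i^1-F_i^0=\nu\Delta(V^\top\cdot,W^\top\cdot)$, where

$$\Delta(a,w)=\nu^{-1}\big[\tilde g(U_ia+U_i^\perp w)-\tilde g(U_ia)\big].$$

By tangency, every monomial of $\Delta$ has degree at least two in $w$.

Condition on $V$. Consider the solver that takes a polynomial $Y$ and simulates $\mathcal S$ using the formula for $\overline{F_i^0}$ with $Y$ in place of $G$. The two inputs of Lemma 4.2 produce the runs on $\overline{F_i^0}$ and $\overline{F_i^1}$. Subtracting $0.01$ for the lemma and $0.01$ for $\mathcal G$, we obtain

$$\mathbb P\big[\mathcal S(F_i)\in\mathcal B,\ \|W^\top\mathcal S(F_i)\|\le7p^{-3/8}\big]\ge0.92 .$$

The $r$ polynomials $\Delta$ and the degree $D$ depend only on $K$ and $r$. A small enough $c_{K,r}$ therefore meets the budget of the lemma and forces $7p^{-3/8}\le1/220$. Now (5) finishes the proof. ∎

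## B.6 Proof of Theorem 5.6

In this subsection, $f$ is the empirical training loss of a regular problem, and $\xi=(R+1)^{-4}$.

**Lemma B.1** (Stable linear solve). *There is a procedure $\mathrm{Lin}(y,\sigma)$ using $O(R^{3/2}\log R)$ gradients with the following properties for $\sigma\ge(R+1)^{-3/2}$. It and its first two derivatives in $(\lambda,y,\sigma)$ have norm at most $R^C$. If $\nabla^2f(y)\succeq0$, it lies within $\xi$ of $s^*(\sigma)=-(\nabla^2f(y)+\sigma I)^{-1}\nabla f(y)$.*

*Proof.* Let $\eta=\frac12(R+1)^{-3/2}$, $N=\lceil C\eta^{-1}\log R\rceil$, $\varepsilon=N^{-12}$ and $\beta=(1-\eta)^2$. Put

$$H=\frac{\nabla^2f(y)+\sigma I}{1+\sigma},\qquad g_0=\frac{\nabla f(y)}{1+\sigma},\qquad \tilde H(w)=\frac{\varepsilon^{-1}[\nabla f(y+\varepsilon w)-\nabla f(y)]+\sigma w}{1+\sigma}.$$

The map $\tilde H$ is $1$-Lipschitz, vanishes at $0$, and satisfies $\|\nabla\tilde H(w)-H\|\le\varepsilon\|w\|$. Starting from $w_0=w_{-1}=0$, iterate

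$$w_{k+1}=w_k+\beta(w_k-w_{k-1})-\tilde H\big(\tilde H(w_k)+g_0\big),$$

and return $w_N$. This is the heavy-ball method for the normal equations, with finite differences.

With $H$ in place of $\tilde H$, the recursion for $(w_k,w_{k-1})$ is affine. Its matrix $M$ splits orthogonally into blocks

$$\begin{pmatrix}1+\beta-\nu&-\beta\\1&0\end{pmatrix},$$

where $\nu\in[0,1]$ ranges over the eigenvalues of $H^2$. Each block has spectral radius at most $1$, and exactly $1-\eta$ when $\nu\ge\eta^2$. Its Frobenius norm is below $3$. As in [7], Schur triangularization gives $\|M^k\|\le4N$ for $k\le N$. If $\nabla^2f(y)\succeq0$, then $H\succeq\eta I$ and $\|M^N\|\le4N(1-\eta)^{N-1}$.

Using $\tilde H$ adds an error of norm at most $\varepsilon(\|w_k\|+1)^2$ in step $k$. By induction, the state has norm at most $8N^2$ and each error is at most $81\varepsilon N^4$. The final deviation from the affine recursion is at most $324\varepsilon N^6\le\xi/2$. When $\nabla^2f(y)\succeq0$, the affine recursion has fixed point $s^*(\sigma)$, of norm at most $1/\eta$. Our choice of $N$ brings it within $\xi/2$ of this point.

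For the derivatives, note that the Jacobian of each step in the state is within $17\varepsilon N^2$ of $M$. Expanding a product of at most $N$ such Jacobians bounds its norm by $4N(1+68\varepsilon N^3)^N\le8N$. All first and second partial derivatives of a step are at most $N^C$. The first derivatives of the state obey a linear recursion with these Jacobians and forcing terms at most $N^C$, so they are polynomial in $N$. The second derivatives obey the same recursion, with forcing terms polynomial in $N$ and the first derivatives. ∎

**Growth of $A$.** Let $B=A^{2/7}$. A round changes $B$ to $B(1+\omega/B)^{2/7}\in[B+\omega/5,\,B+1]$. Hence $1\le B\le R+1$ and $\sigma'\ge\sigma=B^{-3/2}\ge(R+1)^{-3/2}\ge25\xi$. Lemma B.1 applies, and the total number of gradients is $O(R^{5/2}\log R)=O(K^{5/7}\log K)$.

**Accuracy.** Suppose $f$ is convex with a minimizer $x^*$ in the unit ball. Define

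$$\Psi=A\big(f(x)-f(x^*)\big)+\tfrac12\|v-x^*\|^2\ge0,$$

which is initially at most $1$. Write $A'=A+a$ and $g=\nabla f(y+s)$, and mark updated quantities with $+$. Convexity gives

$$A^+f(x^+)\le(1-\omega)Af(x)+\omega A'f(y+s),$$

$$A'f(y+s)\le Af(x)+af(x^*)+A'\langle g,s\rangle+a\langle g,v-x^*\rangle .$$

Expanding $\|v^+-x^*\|^2$ and using $\omega a^2=A/\sigma'\le A'/\sigma'$, we obtain

$$\Psi^+-\Psi\le\omega A'\langle g,s\rangle+\tfrac12\omega^2a^2\|g\|^2\le\frac{\omega A'}{2\sigma'}\big(\|g+\sigma's\|^2-\sigma'^2\|s\|^2\big).\tag{6}$$

Since the Hessian is positive semidefinite,

$$\omega\|s^*(\sigma)\|\le\|s^*(\sigma')\|\le\|s^*(\sigma)\|.\tag{7}$$

Thus $\|s\|\le\|s_0\|+2\xi\le\sigma'$, and Taylor's theorem gives $\|g+\sigma's\|\le\frac12\sigma'\|s\|+(1+\sigma')\xi$. Substituting in (6) and using $A\le A'\le2A$,

$$\Psi^+-\Psi\le-\tfrac14A\sigma\|s\|^2+8B^5\xi^2 .$$

The error terms sum to at most $1$. Therefore $\Psi\le2$ throughout, and the terms $\frac14A\sigma\|s\|^2$ sum to at most $2$.

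Let $B_R$ be the final value of $B$. We count the rounds in two groups.

- A round with $\omega\ge1/2$ increases $B$ by at least $1/10$. There are at most $10B_R$ such rounds.
- A round with $\omega<1/2$ has $\|s_0\|\ge\sqrt3\sigma'/4$. By (7), $\|s\|\ge\sqrt3\sigma/4-2\xi\ge\sigma/3$, so $\frac14A\sigma\|s\|^2\ge1/(36B)$. There are at most $72B_R$ such rounds.

Hence $B_R\ge R/82$. The final $A$ is at least $2K$, and $f(x)-f(x^*)\le2/A\le1/K$.

**Stability.** Now let the regular problem be arbitrary. Each round increases $\max\{\|x\|,\|v\|\}$ by at most $R^C$. By Lemma B.1 and the bounds on $A$ and $\sigma$, a round is a $C^2$ map of $(\lambda,x,v,A)$ whose first two derivatives are at most $R^C$ at every visited state. The chain rule bounds the first two derivatives of $\hat\theta$ by $R^{CR}$.

Since $L\le1+\sup\|\nabla\hat\theta\|$ and $\gamma\le(1+\sup\|\nabla\hat\theta\|)^2+\sup\|\nabla^2\hat\theta\|$, the bounds by $\Gamma_+$ follow. Theorem 3.3 then gives

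$$\mathbb E\delta_T\le\frac{2L}{m\Gamma_+}\Big(\prod_t(1+\Gamma_+\alpha_t)-1\Big).$$

Multiplying by $L$ proves the stability bound. ∎

## B.7 Proof of Proposition 5.8

Run $\theta_{k+1}=\theta_k-\nabla f(\theta_k)$ from $\theta_0=0$ for $K$ steps. Put $H_k=\nabla^2f(\theta_k)$, $A_k=I-H_k/2$ and $N=\lceil10K(K+\log p)\rceil$. Draw a standard Gaussian matrix $\Xi\in\mathbb R^{p\times5}$ and return

$$\hat\theta=\theta_K\prod_{k<K}\big(1-\zeta(\tau_k)\big),\qquad \tau_k=\frac KN\log\|A_k^N\Xi\|_F .$$

This takes $O(KN)$ queries.

**Accuracy.** If $f$ is convex, then $\|A_k\|\le1$. So $\hat\theta=\theta_K$ unless $\|\Xi\|_F>e^{N/(4K)}$, which has probability at most $5pe^{-N/(2K)}\le1/K$. The error of $\theta_K$ is at most $1/(2K)$, and the error on the segment $[0,\theta_K]$ is at most $1/2$. The solver is therefore $K$-accurate.

**Sensitivity.** For a fixed matrix $A\ne0$, the ratio $\|A\Xi\|_F^2/\|A\|_F^2$ is a convex combination of $\chi^2_5$ variables. By Jensen's inequality, its moments of orders $2$ and $-2$ are at most $C$.

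Let a dot denote differentiation along a unit direction in $\lambda$. Hölder's inequality for Schatten norms and $A_k\succeq I/2$ give

$$\|(A_k^N)^{\boldsymbol\cdot}\|_F\le2N\|\dot A_k\|\,\|A_k^N\|_F,\qquad\text{where }\|\dot A_k\|\le1+\|\dot\theta_k\|.$$

By Cauchy–Schwarz, $(\mathbb E\dot\tau_k^2)^{1/2}\le CK(1+\|\dot\theta_k\|)$. Since $\|\theta_K\|\le K$,

$$\big(\mathbb E\|\dot{\hat\theta}\|^2\big)^{1/2}\le CK^3\max_k\big(1+\|\dot\theta_k\|\big).\tag{8}$$

We also have $\|\dot\theta_{k+1}\|\le\|I-H_k\|\,\|\dot\theta_k\|+1$. There are two cases.

- If every $H_k\succeq-(4/K)I$, then $\|\dot\theta_k\|\le e^4K$, and the right side of (8) is at most $CK^4$.
- Otherwise, some $k$ has $\|A_k^N\|_F\ge(1+2/K)^N\ge e^{N/K}$. The derivative of $\hat\theta$ vanishes unless $\tau_k\le1/2$. By the negative moment bound, this has probability at most $Ce^{-2N/K}$. Since $\|\dot\theta_j\|\le2^K$ for all $j$, Cauchy–Schwarz and (8) give $\mathbb E\|\dot{\hat\theta}\|\le CK^32^Ke^{-N/K}\le C$.

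Integrating along a segment gives $L^{\hat\theta}\le CK^4$.

For the deterministic solver, read each $H_k$ with $p$ queries and take $\Xi=I$. The ratio above then equals $1$, and the same proof applies. ∎
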